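\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite}
\let\proof\relax\let\endproof\relax
\usepackage{amsmath,amssymb,mathtools,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\re}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\ep}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\pr}{Proj}

\begin{document}

\title{\textbf{The Price of Predictable Queries:\\ Deterministic Derivative-Free Convex Optimization Needs Nearly Quadratically Many Rounds}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Derivative-free methods are usually parallelized by evaluating many random perturbations at once. We show that, for nonsmooth convex objectives, the randomness cannot be removed. Consider deterministic methods that minimize a $1$-Lipschitz convex function on the $d$-dimensional unit ball using $k$ exact function values per round. We prove that, for every $k$ polynomial in $d$, reaching accuracy $\ep$ takes $d\min\{\ep^{-2},d\ln(1/\ep)\}$ rounds, up to powers of $\ln d$. A single processor already achieves this. Over a wide range of parameters we determine the number of rounds up to universal constants: it is $\Theta(d/(\ep^2\ln k))$, whereas randomized methods need only $O(\ep^{-2})$ rounds when $k=2d$. Our lower bound is larger, by a factor of nearly $d$, than any bound that can hold for a subgradient oracle. It rests on a resisting oracle that fits its answers to each batch of queries, so that a common descent direction stays hidden for many rounds. The matching algorithm tracks the sum of all past subgradients to constant accuracy.
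\end{abstract}

\section{Introduction}

Optimization from function values is a basic task in bandit learning \cite{adx,shamir}, policy search \cite{salimans}, and simulation-based design \cite{conn}. It typically takes about $d$ times more oracle calls than optimization from gradients, where $d$ is the dimension \cite{duchi,ns}. The usual remedy is to make these calls in parallel. For smooth objectives, $d+1$ simultaneous values give a gradient by finite differences. For nonsmooth objectives, one averages finite differences along random directions. Deterministic query patterns have also long been run on parallel machines \cite{dennis}, but they have no comparable guarantee in the nonsmooth case.

Nemirovski \cite{nem} asked how much the complexity of nonsmooth convex minimization drops when $k$ copies of the oracle work in parallel. To our knowledge, this question has remained open for deterministic methods that see only function values. Protasov's sequential method \cite{protasov} uses $\widetilde O(d^2\ln(1/\ep))$ values, and Kerger \cite{kerger} recently showed that $\widetilde\Omega(d^2)$ values are necessary. These results leave room for a method that requests the same number of values in far fewer rounds.

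\emph{\textbf{Contributions:}} We show that no such method exists. With polynomially many queries per round, a deterministic method needs as many rounds as a sequential one needs queries, up to powers of $\ln d$. This holds at every accuracy $\ep\le1/16$. In particular, $\widetilde\Omega(d^2)$ rounds are needed at $\ep=d^{-1/2}$, and $\widetilde\Omega(d^2\ln(1/\ep))$ rounds are needed for smaller $\ep$. We also give a deterministic algorithm that matches the lower bound up to a universal constant when $k\ge\ep^{-3}$ and $\ln(2kd)\le\ep^2d/64$. In this range, the number of rounds is inversely proportional to $\ln k$. Finally, we derive a trade-off between rounds and random bits: at fixed accuracy, constantly many rounds of polynomial size require $\Omega(d)$ bits.

\emph{\textbf{Related Literature:}} Parallel lower bounds for convex optimization were developed in \cite{nem,bs,dg,bjlls}. In particular, \cite{bjlls} shows that subgradient descent is optimal up to $\widetilde O(\sqrt d)$ rounds. A bound that applies to subgradient oracles cannot exceed their sequential complexity $O(\min\{\ep^{-2},d\ln(1/\ep)\})$. The same ceiling holds, up to logarithms, for bounds that apply to randomized value-based methods, since these can estimate a subgradient in one round \cite{lsv}. Our bounds exceed this ceiling by a factor $\widetilde\Omega(d)$.

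The closest work is \cite{kerger}, which proves that $\Omega(d^2/\ln d)$ exact values are needed at accuracy of order $d^{-1/2}$. Near-optimal bounds for randomized methods followed in \cite{zhang}. Both count total queries, so they say nothing about rounds once $k\ge d^2$. The case $k=1$ of our Theorem \ref{thm_low} recovers the bound of \cite{kerger}. The cost of determinism in nonconvex problems is studied in \cite{peng,ding}.

Several of our ingredients have precedents. Chains of hidden orthogonal directions are standard in parallel lower bounds, and a wall function that confines informative queries is used in \cite{bjlls}. Keeping large sets of admissible slopes, and then extracting a common direction from them, is the strategy of \cite{kerger}. Cells of prescribed mass come from semi-discrete optimal transport \cite{aha}, and a related exponential weighting appears in the theory of moment measures \cite{cek}. Our new step is to answer a whole batch through an exponentially weighted partition. This charges one batch only $O(\ln(2k))$ in log-volume and also keeps the reported values from decreasing too far. Our algorithm combines nested neighborhoods, in the spirit of lexicographic differentiation \cite{lex}, with a perceptron-type progress argument \cite{novikoff}.

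\section{Preliminaries}

The Euclidean norm is $\norm{\cdot}$, the closed unit ball of $\re^d$ is $\B$, and $\B_r(x)=x+r\B$. We write $\nu$ for the uniform probability measure on $\B$. Unless indicated otherwise, integrals are over $\B$ with respect to $\nu$. For a convex function $h$ and a set $U$, let $\partial h(U)$ be the set of all subgradients of $h$ at points of $U$. Euclidean projection onto a closed convex set $X$ is $\pr_X$. We put $\hat z=z/\norm z$ for $z\neq0$ and $\hat 0=0$. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $\ln d$ only.

\section{Problem Setup}

The goal is to minimize an unknown function $f$ over $\B$.

\begin{assumption}\label{as_f}
The function $f:\re^d\to\re$ is convex and $1$-Lipschitz.
\end{assumption}

A \emph{deterministic $k$-parallel method} works in rounds. In each round it chooses a nonempty batch of at most $k$ points of $\B$ and receives the exact values of $f$ at those points. Each batch, and the final output $\bar x\in\B$, is an arbitrary function of the earlier answers. We place no restriction on computation, memory or precision. A \emph{query rule} is defined in the same way, except that it has no output and may query anywhere in $\re^d$.

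\begin{defn}
The round complexity $D(d,k,\ep)$ is the least number of rounds in which some deterministic $k$-parallel method guarantees $f(\bar x)-\min_\B f\le\ep$ for every $f$ satisfying Assumption \ref{as_f}.
\end{defn}

\subsection{Standard Derivative-Free Algorithms}\label{sec_std}

Two known results serve as benchmarks. First, Protasov's method \cite{protasov} (see also \cite[Eq.~(2)]{kerger}) gives, for $\ep\le1$,
\begin{equation}\label{prot}
D(d,1,\ep)=O\big(d^2\ln(d+1)\ln(4/\ep)\big).
\end{equation}
Second, a randomized method can draw $\mu_1,\dots,\mu_d$ independently and uniformly from the unit sphere and form, in one round,
\begin{equation}\label{twopoint}
\frac1{2\delta}\sum_{i=1}^d\big(f(x+\delta\mu_i)-f(x-\delta\mu_i)\big)\mu_i .
\end{equation}
This is the average of $d$ two-point estimators. Each is unbiased for the gradient of a convex function within $\delta$ of $f$, and has second moment $O(d)$ \cite{shamir}. Hence \eqref{twopoint} has second moment $O(1)$, and stochastic gradient descent reaches expected error $\ep$ in $O(\ep^{-2})$ rounds with $k=2d$.

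\section{Parallel Queries with a Resisting Oracle}\label{sec_oracle}

The estimator \eqref{twopoint} works because $f$ cannot depend on the directions $\mu_i$. Against a deterministic method, the objective can be built in response to the queries. This section describes how.

\subsection{Hidden Slopes}

Suppose that values $g(z)$ have been reported at finitely many points $z$. The \emph{cell} of $z$ is the set of $v\in\B$ for which $z$ maximizes $\ip vz-g(z)$ among these points. Equivalently, the affine function with slope $v$ through $(z,g(z))$ lies below all reported values. We may therefore pick any slope from each cell and take the maximum of the resulting affine functions.

If every cell has measure at least $e^{-cd}$ for a small constant $c$, then a typical vector is close to all the cells. All slopes can then be aligned with a direction chosen after the answers have been given. A batch of $k$ queries need only shrink the cells by a factor $O(k)$, so one direction can be hidden for about $d/\ln(2k)$ rounds.

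To multiply this bound by $m$, we hide $m$ directions in succession. The difficulty is that creating new, large cells pushes the reported values down, and they must stay above a level of order $-m^{-1/2}$ throughout. We control this by measuring cells against the weight $\exp(\beta\max_z(\ip vz-g(z)))$. The total mass of this weight bounds every reported value from below.

\subsection{The Resisting Oracle}

Fix an integer $m$ with
\begin{equation}\label{mcond}
1\le m\le\frac{2^{-14}d}{\ln(2kd)},
\end{equation}
and define
\begin{equation}\label{params}
\begin{gathered}
R=\Big\lfloor\frac{2^{-10}d}{\ln(4k)}\Big\rfloor,\quad
\rho=\frac1{\sqrt m},\quad \beta=\frac{2^{-10}d}{\rho},\\
N=kd^2,\quad H_j=(2N)^j .
\end{gathered}
\end{equation}
Condition \eqref{mcond} implies
\begin{equation}\label{budget}
R\ge1,\quad mRk<N,\quad m\ln(2N)\le2^{-13}d .
\end{equation}

The oracle runs $m$ stages of $R$ rounds each. At the end of stage $j$, it chooses a vector $\theta_j$ and commits finitely many affine functions, called \emph{pieces}. Let $F_j$ be the maximum of all pieces committed in stages $1,\dots,j$, with $F_0=-\infty$. Let $P_j$ be the orthogonal projector onto $\{\theta_1,\dots,\theta_{j-1}\}^\perp$. A query $y$ of stage $j$ is \emph{near} if $\norm{P_jy}\le\rho$, and \emph{far} otherwise. The projections $z=P_jy$ of the near queries of stage $j$ are collected in a set $Z_j$, and each is assigned a number $g_j(z)$. Stage $j$ proceeds as follows.

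\emph{1) Initialization.} Set $Z_j=\emptyset$ and, for $v\in\B$,
\begin{equation}\label{w0}
W_{j,0}(v)=\max\Big\{1,\max_{i<j,\ z\in Z_i}e^{\beta(\ip v{P_jz}-g_i(z))}\Big\}.
\end{equation}

\emph{2) Answers.} In round $s=1,\dots,R$, let $Z$ be the set of projections of the current near queries that are not yet in $Z_j$, and add them to $Z_j$. Write
\begin{align*}
\varphi_{j,z}(v)&=e^{\beta(\ip vz-g_j(z))},\\
W_{j,s}&=\max\Big\{W_{j,s-1},\max_{z\in Z}\varphi_{j,z}\Big\},
\end{align*}
and put $p_{j,s}=H_j(4k)^{-s}$. Choose the numbers $g_j(z)$, $z\in Z$, so that
\begin{subequations}\label{mass}
\begin{align}
\int_{\{\varphi_{j,z}=W_{j,s}\}}\varphi_{j,z}&\ge p_{j,s}\quad\text{for all }z\in Z,\label{mass_a}\\
\int_{\{W_{j,s}>W_{j,s-1}\}}W_{j,s}&\le kp_{j,s}.\label{mass_b}
\end{align}
\end{subequations}
This is possible by Lemma \ref{lem_part} in the Appendix. Answer each query $y$ of the batch with
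\begin{equation}\label{answer}
A_j(y)=\max\big\{F_{j-1}(y),\ 2\norm{P_jy}-\rho,\ g_j(P_jy)\big\},
\end{equation}
omitting the last term if $y$ is far.

\emph{3) Commitment.} For $z\in Z_j$, let $K_{j,z}=\{v\in\B:\varphi_{j,z}(v)=W_{j,R}(v)\}$. Choose $\xi_j\in\B$ and points $v_{j,z}\in K_{j,z}$ with
\begin{equation}\label{align}
\norm{P_j\xi_j}\ge\tfrac34,\qquad \norm{v_{j,z}-\xi_j}\le\tfrac18\quad(z\in Z_j).
\end{equation}
Section \ref{sec_pflow} shows that such a choice exists and specifies which one to take. Set $\theta_j=P_j\xi_j$. For every query $y$ of the stage, with $z=P_jy$, commit the \emph{wall piece} $x\mapsto2\ip{\hat z}x-\rho$. For every $z\in Z_j$, commit the \emph{inner piece}
\begin{equation}\label{inner}
\ell_{j,z}(x)=g_j(z)+\ip{v_{j,z}}{P_jx-z}.
\end{equation}

\begin{remark}
Nothing about a finished stage has to remain secret. A method may spend its processors on learning $F_{j-1}$ exactly, but this does not shorten stage $j$. This is why the costs of the stages add up.
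\end{remark}

\section{Main Results}

We state the lower bound first, then the matching algorithm, and then the consequences for high accuracy and for randomized methods. Throughout, $c$ and $C$ denote positive universal constants.

\subsection{Round Complexity}

\begin{thm}\label{thm_low}
Suppose that $\ln(2kd)\le2^{-14}d$ and $0<\ep\le1/16$. Then
\begin{equation}\label{low}
D(d,k,\ep)\ge\frac{c\,d}{\ln(2k)}\min\Big\{\frac1{\ep^2},\frac d{\ln(2kd)}\Big\}.
\end{equation}
\end{thm}

The number of processors enters \eqref{low} only through logarithms. The next theorem shows that the saving of a factor $\ln(2k)$ can be realized.

\begin{thm}\label{thm_up}
For all $d,k\ge1$ and $0<\ep\le1/16$,
\begin{equation}\label{up1}
D(d,k,\ep)\le C\Big\lceil\frac d{\ln(2k)}\Big\rceil\frac{\ln(1/\ep)}{\ep^2}.
\end{equation}
If $k\ge\ep^{-3}$, then
\begin{equation}\label{up2}
D(d,k,\ep)\le C\Big\lceil\frac d{\ln(2k)}\Big\rceil\frac1{\ep^2}.
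\end{equation}
\end{thm}

Comparing \eqref{low} with \eqref{up2} gives the exact order.

\begin{cor}\label{cor_tight}
If $0<\ep\le1/16$, $k\ge\ep^{-3}$ and $\ln(2kd)\le\ep^2d/64$, then
\begin{equation*}
D(d,k,\ep)=\Theta\Big(\frac d{\ep^2\ln k}\Big),
\end{equation*}
with universal implied constants.
\end{cor}

\begin{remark}
The algorithms behind Theorem \ref{thm_up} query very close points and rely on exact values. The lower bounds are proved for exact values, so they also apply to rounded ones.
\end{remark}

\subsection{High Accuracy}

The bound \eqref{low} stops growing near $\ep=d^{-1/2}$. Repeating the construction at smaller scales gives the remaining dependence on $\ep$.

\begin{thm}\label{thm_high}
Suppose that $\ln(2kd)\le2^{-14}d$ and $0<\ep\le d^{-1/2}$. Then
\begin{equation*}
D(d,k,\ep)\ge\frac{c\,d^2\ln(1/\ep)}{\ln(2k)\,\ln(2kd)\,\ln d}.
\end{equation*}
\end{thm}

Theorem \ref{thm_low} and \eqref{up1} cover $\ep\ge d^{-1/2}$, while Theorem \ref{thm_high} and \eqref{prot} cover $\ep\le d^{-1/2}$. Together they settle the problem for polynomially many processors.

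\begin{cor}\label{cor_all}
Fix $a\ge0$. For all sufficiently large $d$, all $k\le d^a$ and all $0<\ep\le1/16$, both $D(d,k,\ep)$ and $D(d,1,\ep)$ are
\begin{equation*}
\widetilde\Theta\big(d\min\{\ep^{-2},\,d\ln(1/\ep)\}\big).
\end{equation*}
\end{cor}

\begin{remark}
The lower bounds also hold, up to one round, for deterministic linear optimization with a membership oracle. Indeed, the convex body $\{(x,t):x\in\B,\ f(x)-f(0)\le t\le3\}$ lies between the balls of radii $1$ and $4$ around $(0,2)$. Once $f(0)$ is known, each membership query is answered by one value of $f$. Minimizing $t$ over this body minimizes $f$ over $\B$.
\end{remark}

\subsection{Impact of Randomness}

A short random seed does not avoid the lower bound, because all seeds can be tried at once.

\begin{cor}\label{cor_bits}
Let $0<\ep\le1/16$. Consider a randomized $k$-parallel method that uses $r$ rounds and at most $\sigma$ random bits. Suppose that, for every $f$ satisfying Assumption \ref{as_f}, it has error at most $\ep$ with positive probability. If $\ln(2^{\sigma+1}kd)\le\ep^2d/64$, then
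\begin{equation*}
(r+1)\big(\sigma+\ln(2k)\big)\ge c\,d/\ep^2 .
\end{equation*}
\end{cor}

To see this, run the $2^\sigma$ seeds side by side, evaluate their outputs in one more round, and return the best. This gives $D(d,2^\sigma k,\ep)\le r+1$, and Theorem \ref{thm_low} applies. Thus, at fixed accuracy and polynomial $k$, matching the $O(1)$ rounds of Section \ref{sec_std} requires $\Omega(d)$ random bits.

\section{Proofs of Main Results}

\subsection{Proof of Theorem \ref{thm_low}}\label{sec_pflow}

We prove the following statement, which is also used for Theorem \ref{thm_high}.

\begin{prop}\label{prop}
Let $m$ satisfy \eqref{mcond}, let $R$ be as in \eqref{params}, and put $\Delta=1/(16\sqrt m)$. For every query rule with $mR$ batches of size at most $k$, there are $f$ satisfying Assumption \ref{as_f} and $u\in\B$ such that $f(0)\le0$, $f(u)\le-3\Delta$, and $f(y)\ge-\Delta$ at every point $y$ that the rule queries when run on $f$.
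\end{prop}

\begin{proof}
Run the rule against the oracle of Section \ref{sec_oracle}. Steps 1--3 proceed by induction on the stage $j$.

\emph{Step 1: Total mass.} We claim that $\int W_{j,R}\le H_j$. Let $i<j$ and $z\in Z_i$. Since $\norm{P_jz}\le\norm z$, Lemma \ref{lem_ball}(i) gives
\begin{equation*}
\int e^{\beta(\ip v{P_jz}-g_i(z))}\le\int\varphi_{i,z}\le\int W_{i,R}\le H_{j-1}.
\end{equation*}
The maximum in \eqref{w0} has at most $N$ terms, so $\int W_{j,0}\le NH_{j-1}=H_j/2$. By \eqref{mass_b}, the rounds of stage $j$ add at most
\begin{equation*}
\sum_{s\ge1}kp_{j,s}=\frac{kH_j}{4k-1}\le\frac{H_j}3
\end{equation*}
to this integral, which proves the claim. For $z\in Z_j$, Lemma \ref{lem_ball}(i) now gives $e^{-\beta g_j(z)}\le\int\varphi_{j,z}\le H_j$. With \eqref{budget}, this yields
\begin{equation}\label{floor}
g_j(z)\ge-\frac{m\ln(2N)}\beta\ge-\frac\rho8,\qquad \sup_\B\varphi_{j,z}\le H_je^{\beta\rho}.
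\end{equation}

\emph{Step 2: Size of the cells.} Suppose that $z$ enters $Z_j$ in round $s$. The cell $K_{j,z}$ is obtained from $\{\varphi_{j,z}=W_{j,s}\}$ by removing the sets $\{W_{j,t}>W_{j,t-1}\}$ for $t>s$. Since $\varphi_{j,z}\le W_{j,t}$ for these $t$, \eqref{mass} gives
\begin{equation*}
\int_{K_{j,z}}\varphi_{j,z}\ge p_{j,s}-\sum_{t>s}kp_{j,t}\ge\frac23p_{j,s}\ge\frac12p_{j,R}.
\end{equation*}
Dividing by the second bound in \eqref{floor}, we obtain
\begin{equation}\label{cell}
\nu(K_{j,z})\ge\tfrac12(4k)^{-R}e^{-\beta\rho}\ge\tfrac12e^{-d/512}.
\end{equation}

\emph{Step 3: Most directions are admissible.} Let $K_0=\{v\in\B:\norm{P_jv}\ge7/8\}$. As $P_j$ has rank $d-j+1$,
\begin{equation*}
\int\big(1-\norm{P_jv}^2\big)=\frac{j+1}{d+2}\le\frac{15}{128}.
\end{equation*}
Markov's inequality gives $\nu(K_0)\ge1/2$. Let $\mathcal G_j$ be the set of $\xi\in\B$ within distance $1/8$ of $K_0$ and of every $K_{j,z}$. There are at most $N$ of these sets, and they are compact. Lemma \ref{lem_ball}(ii) and \eqref{cell} give
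\begin{equation}\label{good}
1-\nu(\mathcal G_j)\le2Ne^{d/512}e^{-d/256}\le\frac1{2m},
\end{equation}
because $\ln(4mN)\le2\ln(2N)\le2^{-12}d$. Every $\xi_j\in\mathcal G_j$ satisfies \eqref{align} for suitable points $v_{j,z}$.

\emph{Step 4: Choice of the directions.} We select $\xi_j\in\mathcal G_j$ so that later directions have little effect on earlier pieces. Keep a list of vectors $w\in\B$, each with a starting index $\iota(w)$. For each wall piece of stage $j$, list its vector $\hat z$ with index $j$. For each inner piece of stage $j$, list $P_jv_{j,z}$ with index $j+1$. The list has at most $2N$ entries, and those with index at most $j$ are determined before $\xi_j$ is chosen. Put $\omega=d/(16m)$ and
\begin{equation*}
\Psi_j(\xi)=\sum_{w:\,\iota(w)\le j}\exp\Big(-\omega\Big\langle w,\ P_j\xi+\sum_{l=\iota(w)}^{j-1}\theta_l\Big\rangle\Big).
\end{equation*}
Choose $\xi_j\in\mathcal G_j$ so that $\psi_j:=\Psi_j(\xi_j)$ is at most the average of $\Psi_j$ over $\mathcal G_j$. Let $n_j$ be the number of entries with index $j$, and put $\psi_0=0$. By Lemma \ref{lem_ball}(i) and \eqref{good},
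\begin{equation*}
\psi_j\le\Big(1-\frac1{2m}\Big)^{-1}e^{\omega^2/(2d)}(\psi_{j-1}+n_j).
\end{equation*}
Since $(1-\frac1{2m})^m\ge\frac12$, we get $\psi_m\le4Ne^{m\omega^2/(2d)}$. Therefore every listed vector satisfies
\begin{equation}\label{drift}
-\sum_{l=\iota(w)}^m\ip w{\theta_l}\le\frac{16m\ln(4N)}d+\frac1{32}\le\frac1{16},
\end{equation}
where we used \eqref{budget}. For $\iota(w)=m+1$ the sum is empty.

\emph{Step 5: Consistency.} We show that $F_m(y)=A_i(y)$ for every query $y$ of every stage $i$. The three terms in \eqref{answer} are attained at $y$ by $F_{i-1}$, by the wall piece of $y$, and, if $y$ is near, by $\ell_{i,P_iy}$. Hence $F_m(y)\ge A_i(y)$. It remains to check that no piece of a stage $j\ge i$ exceeds $A_i(y)$ at $y$.

For a wall piece, $\hat z$ lies in the range of $P_i$, so $2\ip{\hat z}y-\rho\le2\norm{P_iy}-\rho\le A_i(y)$. For an inner piece, $v_{j,z}\in K_{j,z}$ and $W_{j,R}\ge1$ give
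\begin{equation}\label{conj}
\ell_{j,z}(x)=\ip{v_{j,z}}{P_jx}-\frac{\ln W_{j,R}(v_{j,z})}\beta\le\ip{v_{j,z}}{P_jx}.
\end{equation}
If $y$ is far, then $\ell_{j,z}(y)\le\norm{P_iy}\le2\norm{P_iy}-\rho\le A_i(y)$. If $y$ is near, then $P_jP_i=P_j$ and the definition of $W_{j,R}$ imply
\begin{equation*}
W_{j,R}(v)\ge e^{\beta(\ip v{P_jy}-g_i(P_iy))}\quad\text{for all }v\in\B.
\end{equation*}
The equality in \eqref{conj} then gives $\ell_{j,z}(y)\le g_i(P_iy)\le A_i(y)$.

\emph{Step 6: The gap.} The vectors $\theta_j$ are orthogonal and lie in $\B$, so $u=-\rho\sum_j\theta_j$ lies in $\B$. The slopes of stage $j$ are orthogonal to $\theta_1,\dots,\theta_{j-1}$. By \eqref{drift}, every wall piece is therefore at most $\rho/8-\rho$ at $u$. Next, \eqref{align} gives
\begin{equation*}
\ip{P_jv_{j,z}}{\theta_j}\ge\norm{\theta_j}^2-\tfrac18\norm{\theta_j}\ge\tfrac{15}{32}.
\end{equation*}
By \eqref{conj} and \eqref{drift}, $\ell_{j,z}(u)\le\rho(-\frac{15}{32}+\frac1{16})\le-3\rho/8$. Hence $F_m(u)\le-3\rho/8$.

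On the other hand, the answer to a far query exceeds $\rho$, and the answer to a near query is at least $-\rho/8$ by \eqref{floor}. Every piece has slope of norm at most $2$ and is nonpositive at the origin. Apply the construction to the rule that halves each answer before passing it to the given rule. Then $f=F_m/2$ has all the required properties, since $\Delta=\rho/16$.
\end{proof}

To prove Theorem \ref{thm_low}, take
\begin{equation*}
m=\Big\lfloor\min\Big\{\frac1{(16\ep)^2},\frac{2^{-14}d}{\ln(2kd)}\Big\}\Big\rfloor\ge1 .
\end{equation*}
Consider a method with fewer than $mR$ rounds. Let it query its output in one more round, and pad it to $mR$ rounds. Proposition \ref{prop} gives an objective on which its error is at least $2\Delta\ge2\ep$. Thus $D(d,k,\ep)\ge mR$. Since $\lfloor t\rfloor\ge t/2$ for $t\ge1$, this proves \eqref{low}.\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm_up}}

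Set $T=\lceil16/\ep^2\rceil$, $\eta=1/(2\sqrt T)$, $\delta=\ep/10$ and $X=(1-\delta)\B$. Let $x^*$ minimize $f$ on $\B$, and put $u=(1-\delta)x^*$. We use the standard bound for lazy gradient descent \cite{sss}: for any vectors $a_t$, the points $x_t'=\pr_X(-\eta\sum_{s<t}a_s)$ satisfy
\begin{equation}\label{lazy}
\sum_{t=1}^T\ip{a_t}{x_t'-u}\le\frac1{2\eta}+\eta\sum_{t=1}^T\norm{a_t}^2 .
\end{equation}
We apply Lemma \ref{lem_ref} of the Appendix with $b=\max\{1,\lfloor\frac13\log_6k\rfloor\}$. One application takes $O(\lceil d/\ln(2k)\rceil)$ batches of at most $6^b\le6k^{1/3}$ evaluations.

\emph{Proof of \eqref{up1}.} At step $t$, let $x_t=\pr_X(-\eta\sum_{s<t}a_s)$. Start from the open ball of radius $\delta$ around $x_t$, the estimate $0$ and the bound $L=1$. Apply Lemma \ref{lem_ref} to $f$ a total of $\lceil\log_2(1/\delta)\rceil$ times. The result is a vector $a_t$ within $\delta$ of a subgradient of $f$ at a point within $\delta$ of $x_t$. Hence $\norm{a_t}^2\le2$ and
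\begin{equation*}
f(x_t)-f(u)\le\ip{a_t}{x_t-u}+4\delta .
\end{equation*}
By \eqref{lazy} and convexity, the average of $x_1,\dots,x_T$ has error at most $2/\sqrt T+5\delta\le\ep$. Each batch takes at most six rounds, which proves \eqref{up1}.

\emph{Proof of \eqref{up2}.} We now estimate only the running sum of the subgradients. Let $U_0$ be the open ball of radius $\delta$ around $0$, and put $G_0=0$ and $h_0=0$. For $t\ge1$, define
\begin{equation*}
x_t=\pr_X(-\eta G_{t-1}),\qquad h_t(y)=\sum_{s\le t}f(x_s+y).
\end{equation*}
We maintain nested open balls $U_t$ and vectors $G_t$ with $\partial h_t(U_t)\subset\B_1(G_t)$. If this holds at step $t-1$, the sum rule gives $\partial h_t(U_{t-1})\subset\B_2(G_{t-1})$. A single application of Lemma \ref{lem_ref} to $h_t$ then supplies $U_t$ and $G_t$.

Fix $y\in U_T$ and choose $a_t\in\partial f(x_t+y)$. Since $y\in U_t$ for every $t$, we have $\norm{G_t-\sum_{s\le t}a_s}\le1$. Projection is nonexpansive, so $\norm{x_t-x_t'}\le\eta$. By \eqref{lazy},
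\begin{align*}
\sum_{t=1}^T\big(f(x_t+y)-f(u+y)\big)&\le\sum_{t=1}^T\ip{a_t}{x_t-u}\\
&\le\frac1{2\eta}+2\eta T=2\sqrt T.
\end{align*}
Thus $\bar x=y+\frac1T\sum_tx_t\in\B$ has error at most $2/\sqrt T+2\delta\le\ep$. One value of $h_t$ costs at most $T\le17k^{2/3}$ simultaneous values of $f$, all at points of $\B$. Each batch therefore takes at most $102$ rounds, which proves \eqref{up2}.\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm_high}}

Let $m$ be the largest integer satisfying \eqref{mcond}, and put $\tau=\Delta/8$. Then $\tau^2=2^{-14}/m\ge1/d$. We prove the following claim by induction on $n\ge0$. For every query rule with $nmR$ batches of size at most $k$, there are $f$ satisfying Assumption \ref{as_f}, $u\in2\B$ and $a\in[0,1-\tau^{2n}]$ such that $f(0)\le0$, all queried values are at least $-a$, and $f(u)\le-a-\tau^{2n}$. For $n=0$, take $f\equiv-1$ and $a=0$.

Let $n\ge1$. Apply Proposition \ref{prop} to the first $mR$ batches, with the rule modified so that it replaces the answer at $y$ by the maximum of that answer and $\norm y-2$. This gives $f_0$ and $u_1\in\B$. Put $f_1=\max\{f_0,\norm\cdot-2\}$. Then $f_1(0)\le0$ and $f_1(u_1)\le-3\Delta$. When the original rule is run on $f_1$, every query $y$ in its first $mR$ batches satisfies
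\begin{equation}\label{first}
f_1(y)\ge\max\{-\Delta,\norm y-2\}.
\end{equation}
For $h$ satisfying Assumption \ref{as_f} with $h(0)\le0$, consider
\begin{equation}\label{glue}
f(x)=\max\Big\{f_1(x),\ -2\Delta+\tau^2h\Big(\frac{x-u_1}\tau\Big)\Big\},
\end{equation}
which also satisfies Assumption \ref{as_f}. The second term is at most $-2\Delta+\tau(\norm x+1)$. This is at most $-\Delta$ when $\norm x\le3$, and at most $\norm x-2$ when $\norm x\ge3$. Hence $f(0)\le0$ and, by \eqref{first}, the first $mR$ batches have the same answers under $f$ as under $f_1$.

Since $f_1$ and $u_1$ are now fixed, the remaining batches define, through \eqref{glue}, a query rule for $h$. Let $h$, $u'$ and $a'$ be given by the induction hypothesis for this rule. Set $u=u_1+\tau u'\in2\B$ and $a=2\Delta+\tau^2a'$. All queried values of $f$ are at least $-a$, and $a+\tau^{2n}\le2\Delta+\tau^2\le1$. At $u$, the second term of \eqref{glue} is at most $-a-\tau^{2n}$, and
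\begin{equation*}
f_1(u)\le-3\Delta+2\tau\le-2\Delta-\tau^2\le-a-\tau^{2n}.
\end{equation*}
This proves the claim.

The rescaling $x\mapsto f(2x)/2$ moves $u$ into $\B$ and halves the gap. Treating the output as one more query, we conclude that $D(d,k,\ep)\ge nmR$ whenever $\ep<d^{-n}/2$. Let $t=\ln(1/\ep)/\ln d$. If $t\ge2$, take $n=\lfloor t\rfloor-1\ge t/3$. If $t<2$, then Proposition \ref{prop} gives $D(d,k,\ep)\ge mR$, because $2\Delta\ge16/\sqrt d>\ep$. In both cases $D(d,k,\ep)\ge tmR/3$, which proves the theorem.\hfill$\blacksquare$

\section{Numerical Example}

The hiding of a descent direction can be computed exactly for the coordinate stencil. Let $d=100$ and $\theta\in\{-0.1,0.1\}^{100}$. Let $\theta^{(0)}=\theta$, and let $\theta^{(i)}$ be $\theta$ with the sign of coordinate $i$ reversed. The function
\begin{equation*}
f_\theta(x)=\max_{0\le i\le100}\ip{\theta^{(i)}}x
\end{equation*}
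satisfies Assumption \ref{as_f}. Suppose that a method queries the $201$ points $0$ and $\pm\delta e_i$, where $e_i$ are the coordinate vectors. For every $\delta>0$ and each of the $2^{100}$ choices of $\theta$, it sees $f_\theta(0)=0$ and $f_\theta(\pm\delta e_i)=0.1\delta$. All central differences vanish, and the origin is the best point of the stencil.

Nevertheless, $f_\theta(-\theta)=-0.98$, and every subgradient of $f_\theta$ lies within $0.2$ of the unit vector $\theta$. The mean of the randomized estimator \eqref{twopoint}, which uses $200$ values, is therefore also within $0.2$ of $\theta$. The oracle of Section \ref{sec_oracle} produces this effect for arbitrary query patterns and sustains it over many rounds.

\section{Conclusion}

We determined the parallel complexity of deterministic convex minimization from function values. Polynomially many processors save only powers of $\ln d$, and at moderate accuracy the number of rounds is $\Theta(d/(\ep^2\ln k))$ once $k\ge\ep^{-3}$. The parallel speedup of randomized finite differences on nonsmooth objectives thus depends on the queries being unpredictable. Two logarithmic gaps remain: a factor $\ln(1/\ep)$ when $k<\ep^{-3}$, and powers of $\ln d$ at high accuracy. It would also be useful to know whether \eqref{up2} can be attained from values of only inverse-polynomial precision.

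\section{Appendix}

This appendix contains the three lemmas used above. The first is standard, and the argument for its second part is from \cite{abv}.

\begin{lemma}\label{lem_ball}
(i) The integral $\int e^{\ip vz}$ is a nondecreasing function of $\norm z$ and lies in $[1,e^{\norm z^2/(2d)}]$.

(ii) If $K\subset\B$ is compact and nonempty, and $K'=\{v\in\B:\dist(v,K)\ge1/8\}$, then $\nu(K)\nu(K')\le e^{-d/256}$.
\end{lemma}

\begin{proof}
By rotation invariance, the integral equals $\sum_{n\ge0}\frac{\norm z^{2n}}{(2n)!}\int v_1^{2n}$. Part (i) follows from
\begin{equation*}
\int v_1^{2n}=\frac{(2n-1)!!}{(d+2)(d+4)\cdots(d+2n)}\le\frac{(2n)!}{n!\,(2d)^n}.
\end{equation*}
For (ii), assume that $K'\neq\emptyset$. By the parallelogram law, $(K+K')/2$ lies in the centered ball of radius $(1-1/256)^{1/2}$. The Brunn--Minkowski inequality then gives $\sqrt{\nu(K)\nu(K')}\le(1-1/256)^{d/2}$.
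\end{proof}

\begin{lemma}\label{lem_part}
Let $W:\B\to(0,\infty)$ be continuous, let $z_1,\dots,z_n\in\re^d$ be distinct, and let $\beta,p>0$. There are $\lambda_1,\dots,\lambda_n>0$ such that $\varphi_i(v)=\lambda_ie^{\beta\ip v{z_i}}$ and $W^+=\max\{W,\varphi_1,\dots,\varphi_n\}$ satisfy
\begin{equation*}
\int_{\{\varphi_i=W^+\}}\varphi_i\ge p\ \text{ for all }i,\qquad\int_{\{W^+>W\}}W^+\le np .
\end{equation*}
\end{lemma}

\begin{proof}
The case $n=0$ is trivial. Otherwise, consider the continuous function $J(\lambda)=\int W^+-p\sum_i\ln\lambda_i$ on $(0,\infty)^n$. Lemma \ref{lem_ball}(i) gives $\int W^+\ge\max_i\lambda_i$, so $J(\lambda)\ge\sum_i(\lambda_i/n-p\ln\lambda_i)$. Hence $J$ attains its minimum. Fix a minimizer.

Let $S_i$ be the set on which $\varphi_i$ strictly exceeds $W$ and every $\varphi_l$ with $l\neq i$. By dominated convergence, the right and left derivatives of $J$ with respect to $\ln\lambda_i$ are, respectively,
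\begin{equation*}
\int_{\{\varphi_i=W^+\}}\varphi_i-p\qquad\text{and}\qquad\int_{S_i}\varphi_i-p .
\end{equation*}
At a minimizer, the first is nonnegative and the second is nonpositive. This proves the first inequality. Since the $z_i$ are distinct, each set $\{\varphi_i=\varphi_l\}$ with $i\neq l$ lies in a hyperplane. Thus $\{W^+>W\}$ equals $\bigcup_iS_i$ up to a null set, and summing over $i$ proves the second inequality.
\end{proof}

\begin{lemma}\label{lem_ref}
Let $h:\re^d\to\re$ be convex and let $b\ge1$ be an integer. Suppose that we know an open ball $U$, a vector $G$ and a number $L>0$ with $\partial h(U)\subset\B_L(G)$. A deterministic procedure finds an open ball $U'\subset U$ and a vector $G'$ with $\partial h(U')\subset\B_{L/2}(G')$. It uses at most $145\lceil d/b\rceil$ batches, each consisting of at most $6^b$ values of $h$ at points of $U$.
\end{lemma}

\begin{proof}
Split $\re^d$ into $q=\lceil d/b\rceil$ coordinate subspaces of dimension at most $b$, and put $\alpha=L/(12\sqrt q)$. We process the subspaces in order. Along the way we update $U$ and $G$, always keeping $\partial h(U)\subset\B_L(G)$.

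Let $E$ be the current subspace, and let $\mathcal E$ be a $1/2$-net of its unit sphere with at most $5^b$ points. Let the current ball $U$ have center $x_0$ and radius $2r$, and set $r'=r\alpha/(2L)\le r$. The function $\bar h=h-\ip G\cdot$ is $L$-Lipschitz on $U$. In one batch, compute
\begin{equation*}
s_e=\frac{\bar h(x_0+re)-\bar h(x_0)}r\quad\text{for all }e\in\mathcal E.
\end{equation*}

\emph{Case 1: $s_e\ge2\alpha$ for some $e$.} Replace $U$ by the open ball of radius $r'$ around $x_0+re$. For any subgradient $w$ of $\bar h$ at a point of this ball, the subgradient inequality gives
\begin{equation*}
\bar h(x_0)\ge\bar h(x_0+re)-r\ip we-2Lr'.
\end{equation*}
Hence $\ip we\ge s_e-\alpha\ge\alpha$, and $\norm{w-\alpha e}^2\le\norm w^2-\alpha^2$. Replace $G$ by $G+\alpha e$ and repeat with the same $E$. The nonnegative quantity $\sup_{v\in\partial h(U)}\norm{v-G}^2$ drops by at least $\alpha^2$. It never increases during the procedure, so this case occurs at most $L^2/\alpha^2=144q$ times in total.

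\emph{Case 2: $s_e<2\alpha$ for all $e$.} Replace $U$ by the open ball of radius $r'$ around $x_0$. For any subgradient $w$ of $\bar h$ at a point of this ball,
\begin{equation*}
\bar h(x_0+re)\ge\bar h(x_0)+r\ip we-2Lr'.
\end{equation*}
Hence $\ip we\le3\alpha$ for all $e\in\mathcal E$, and the component of $w$ in $E$ has norm at most $6\alpha$. Move to the next subspace. Later steps only shrink $U$ and leave the component of $G$ in $E$ unchanged, so this bound persists.

The procedure ends after $q$ occurrences of Case 2. At that point, every $v\in\partial h(U)$ satisfies $\norm{v-G}\le6\alpha\sqrt q=L/2$.
\end{proof}

\end{document}
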